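\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\gft}{\mathrm{g}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\ceq}{\coloneqq}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Regret Analysis of Parametric Contextual Brokerage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit online contextual brokerage, where a broker repeatedly offers a price to two traders and only learns which of them would buy.
Bachoc, Cesari, and Colomboni proved that, when mean valuations are linear in a $d$-dimensional context and densities are bounded by $L$, their algorithm has regret at most $1+6\sqrt{LdT\ln T}$ after $T$ rounds.
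We give a one-page, self-contained proof for the same algorithm, with a smaller constant and no condition on the horizon.
The main simplification is to write the gain from trade as a product of two differences, whose expectation splits into one term per trader.
A separate argument recovers their lower bound and shows that the factor $\sqrt{\ln T}$ is necessary when $d\ge2$.
\end{abstract}

\section{Introduction}

In the brokerage problem of \cite{bolic}, traders have no fixed roles: each buys if the proposed price is below their valuation and sells otherwise.
The broker therefore looks for a price that separates two valuations without ever seeing them.
Bachoc, Cesari, and Colomboni \cite{bcc} studied the version in which a context, observed before pricing, determines the mean valuation through an unknown linear map.
Their main theorem \cite[Theorem~3.1]{bcc} bounds the regret of an algorithm that alternates random prices with ridge regression.

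The step they single out as the key to their analysis is that a pricing error costs at most $L$ times its square, even if the two traders have different distributions.
The proofs we know of obtain this by manipulating products of distribution functions or by differentiating the expected reward.
We show that it is enough to expand one product.
The rest of the theorem then takes one second moment and one determinant.

\subsection{Setting}
\label{s:setting}

The model is that of \cite{bcc}.
We write $[n]\ceq\{1,\dots,n\}$, use $\wedge$ and $\vee$ for minimum and maximum, and let $I$ be the $d\times d$ identity matrix.

\paragraph{Online protocol.}
In round $t$, the broker sees a context $c_t\in[0,1]^d$ and posts a price $P_t$ to two traders with hidden valuations $V_t,W_t\in[0,1]$.
The feedback consists of the two bits $\I\{P_t\le V_t\}$ and $\I\{P_t\le W_t\}$.

\paragraph{Contexts and market value.}
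The contexts form an arbitrary deterministic sequence.
The valuations $V_1,W_1,V_2,W_2,\dots$ are independent, have densities bounded by $L\ge1$, and satisfy
\[
    \E[V_t]=\E[W_t]=m_t\ceq c_t^\top\phi
\]
for an unknown $\phi\in[0,1]^d$.
We call $m_t$ the \emph{market value}.
The distributions may differ between traders and between rounds.
These assumptions are in force throughout.

\paragraph{Gain from trade and Regret.}
The reward of a price $p$ is the \emph{gain from trade}
\[
    \gft(p,v,w)\ceq|v-w|\,\I\{v\wedge w\le p\le v\vee w\},
\]
which we define for every real $p$.\footnote{The regression prices of \cite{bcc} can fall outside $[0,1]$. Clipping them has no effect on the regret, because every price outside $(0,1)$ almost surely earns zero and clipping leaves the regression data unchanged.}
The \emph{regret} compares the broker with all maps from contexts to prices:
\[
    R_T\ceq\sup_{p^\star\colon[0,1]^d\to[0,1]}\ \sum_{t=1}^T\E\bigl[\gft(p^\star(c_t),V_t,W_t)-\gft(P_t,V_t,W_t)\bigr].
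\]

\subsection{Challenges and contributions}

\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|p{6.9cm}|p{4.2cm}|}
\hline
\textbf{Step} & \textbf{In \cite{bcc}} & \textbf{Here}\\ \hline
Cost of a price & Decomposition lemma of \cite{cesa} for each direction of trade, recombination of the two formulas, fundamental theorem of calculus & Expand the product \eqref{e:product}\\ \hline
Estimation error & Separate matrix inequalities for bias and variance & Square the scalar sum \eqref{e:error}\\ \hline
Exploration rounds & Reduction to a sum of truncated norms, then the elliptical potential lemma & Bound the determinant in \eqref{e:count}\\ \hline
\end{tabular}
\caption{The three steps of the upper bound.}
\label{tab:steps}
\end{table}

The algorithm and the division of its analysis into three steps are due to \cite{bcc}.
Table~\ref{tab:steps} shows how each step changes.
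\begin{enumerate}
    \item The gain from trade couples the two valuations, and treating each direction of trade separately creates mixed terms that must later be cancelled.
    We treat both directions at once, through an identity whose mixed terms visibly have mean zero (Lemma~\ref{l:structural}).
    \item We prove $R_T\le1+4\sqrt{LdT\ln T}$ for every $T$ (Theorem~\ref{t:main}).
    This contains \cite[Theorem~3.1]{bcc}, which has $6$ in place of $4$ and assumes $LT\ge2d\ln(1+2d(T-1))$.
    The whole argument consists of Section~\ref{s:structural} and the proof of Theorem~\ref{t:main}, and it invokes no cited result.
    \item We add two complements, neither of which is needed for the main theorem.
    Theorem~\ref{t:lower} recovers the $\sqrt{LdT}$ lower bound of \cite{bcc} and, for $d\ge2$, raises it to $\sqrt{LdT\ln T}$, closing the gap left there.
    Theorem~\ref{t:full} recovers their full-feedback upper bound.
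\end{enumerate}

\subsection{Related Works}

For identically distributed traders, Kang and Vondr\'ak \cite{kv} showed that the mean is an optimal price, and the equal-distribution case of our formula \eqref{e:split} appears in an equivalent form in the proof of \cite[Proposition~3]{kpv}.
Boli\'c, Cesari, and Colomboni \cite{bolic} proved the quadratic bound in that case, and \cite[Lemma~2.1]{bcc} extended it to different distributions with a common mean.
The same bound underlies the non-parametric theory of \cite{nonparam}.

The closest statement to Lemma~\ref{l:structural} is Zhao's extension to unbounded valuations \cite[Lemma~3.1]{zhao}.
Its proof reaches the same integral formula by computing the derivative of the expected gain almost everywhere, establishing local Lipschitz continuity, and integrating back.
The formula is thus known. Our contribution is its derivation from \eqref{e:product}, which needs none of these steps.

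Lemma~\ref{l:ridge} collects standard facts on ridge regression, and its first part is \cite[Lemma~2.3]{bcc} without a factor $2$.
Its determinant estimates are the ones behind the elliptical potential lemma \cite[Lemma~19.4]{ls}.
Using them directly to count threshold crossings is a known device from linear bandits; see \cite[Exercise~19.3]{ls} and \cite[Lemma~7]{gales}.

Our lower bound applies Assouad's method \cite[Chapter~2]{tsybakov} to the hard densities of \cite{bolic}, handling one coordinate at a time as in \cite{bcc}.
The logarithm comes from geometrically growing contexts, an idea used by Li, Wang, and Zhou \cite{lwz} for linear bandits.

\section{Structural and Technical Results}
\label{s:structural}

Our first lemma computes the cost of missing the market value.
Its proof says that, on average, each trader contributes their deviation from the market value whenever they are willing to buy.

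\begin{lemma}
\label{l:structural}
Let $V,W$ be independent $[0,1]$-valued random variables with common mean $m$ and densities $f_V,f_W\colon\R\to[0,L]$.
For every $p\in\R$,
\[
    r(p)\ceq\E\bigl[\gft(m,V,W)-\gft(p,V,W)\bigr]=\int_m^p(x-m)(f_V+f_W)(x)\dif x .
\]
In particular, $0\le r(p)\le L(p-m)^2$.
\end{lemma}

\begin{proof}
A trade occurs when exactly one trader wants to buy, and that trader has the higher valuation.
So, outside the null event $p\in\{V,W\}$,
\begin{equation}
\label{e:product}
    \gft(p,V,W)=(V-W)\bigl(\I\{p\le V\}-\I\{p\le W\}\bigr).
\end{equation}
Write $V-W=(V-m)-(W-m)$ and expand.
By independence, the mixed terms $(V-m)\I\{p\le W\}$ and $(W-m)\I\{p\le V\}$ have mean zero.
This leaves
\begin{equation}
\label{e:split}
    \E[\gft(p,V,W)]=\E\bigl[(V-m)\I\{p\le V\}\bigr]+\E\bigl[(W-m)\I\{p\le W\}\bigr]=\int_p^\infty(x-m)(f_V+f_W)(x)\dif x .
\end{equation}
Subtract this from its value at $p=m$.
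The two bounds follow from $0\le f_V+f_W\le2L$.
\end{proof}

Let $r_t$ be the function $r$ associated with $(V_t,W_t)$.
Since $r_t\ge0$, the supremum defining the regret is attained by $p^\star(c)=1\wedge c^\top\phi$, which posts $m_t$ in round $t$.
As $P_t$ is independent of $(V_t,W_t)$ and $0\le\gft\le1$, we get
\begin{equation}
\label{e:regret}
    R_T=\sum_{t=1}^T\E[r_t(P_t)],\qquad r_t(p)\le1\wedge L(p-m_t)^2 .
\end{equation}

The second lemma shows that one number, $c^\top A^{-1}c$, controls both the prediction error at a context $c$ and the growth of a determinant when $c$ is added to the data.

\begin{lemma}
\label{l:ridge}
Fix $a_1,\dots,a_n\in[0,1]^d$, and let $Z_1,\dots,Z_n$ be independent and $[0,1]$-valued with $\E[Z_i]=a_i^\top\phi$.
Put $A\ceq I/d+\sum_ia_ia_i^\top$ and $\hat\phi\ceq A^{-1}\sum_iZ_ia_i$.
For every $c\in\R^d$,
\begin{enumerate}
    \item[(a)] $\E\bigl[(c^\top\hat\phi-c^\top\phi)^2\bigr]\le c^\top A^{-1}c$;
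    \item[(b)] $\det(A+cc^\top)=(1+c^\top A^{-1}c)\det A$ \ and \ $1\le\det(dA)\le(1+dn)^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
With $v\ceq A^{-1}c$,
\begin{equation}
\label{e:error}
    c^\top\hat\phi-c^\top\phi=v^\top(A\hat\phi-A\phi)=\sum_i\bigl(Z_i-\E[Z_i]\bigr)\,v^\top a_i-v^\top\phi/d .
\end{equation}
When we square, the mixed terms again have mean zero.
Since $\mathrm{Var}(Z_i)\le1$ and $(v^\top\phi)^2\le d\|v\|_2^2$, the expected square is at most $\sum_i(v^\top a_i)^2+\|v\|_2^2/d=v^\top Av=c^\top A^{-1}c$.

For (b), we have $A+cc^\top=A(I+vc^\top)$, and $\det(I+vc^\top)=1+c^\top v$ because $vc^\top$ has rank at most one and trace $c^\top v$.
The eigenvalues of $dA$ are at least $1$ and their average is $\operatorname{tr}A\le1+dn$, so the AM--GM inequality concludes the proof.
\end{proof}

\section{Learning in Contextual Brokerage}
\label{s:main}

Algorithm~\ref{a:main} is \cite[Algorithm~1]{bcc}, written with running sums and with both sides of the exploration test divided by $2$.
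Its threshold is
\[
    \delta\ceq\sqrt{\frac{d\ell}{2LT}},\qquad\text{where }\ell\ceq\ln\bigl(1+2d(T-1)\bigr).
\]
The seeds $U_1,U_2,\dots$ are uniform on $[0,1]$, independent of each other and of the valuations.

\begin{algorithm}[ht]
\caption{(Bachoc, Cesari, and Colomboni)}
\label{a:main}
\begin{algorithmic}[1]
\STATE Set $A_0\ceq I/d$ and $y_0\ceq0$
\FOR{$t=1,\dots,T$}
    \IF{$t=1$ or $c_t^\top A_{t-1}^{-1}c_t>\delta$}
        \STATE \emph{Explore:} post $P_t\ceq U_t$ and record $D_t\ceq\I\{U_t\le V_t\}$
        \STATE Set $A_t\ceq A_{t-1}+c_tc_t^\top$ and $y_t\ceq y_{t-1}+D_tc_t$
    \ELSE
        \STATE \emph{Exploit:} post $P_t\ceq c_t^\top A_{t-1}^{-1}y_{t-1}$, and keep $A_t\ceq A_{t-1}$ and $y_t\ceq y_{t-1}$
    \ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{t:main}
For every $T\in\N$, Algorithm~\ref{a:main} satisfies $R_T\le1+4\sqrt{LdT\ln T}$.
\end{theorem}

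\begin{proof}
Since $R_T\le T$, we may assume $T\ge2$ and $16Ld\ln T\le T$.
Then $2d\le T$, so $\ell\le2\ln T$ and $\delta\le1/4$.

The exploration rounds depend only on the contexts, so they are deterministic. Let $N$ be their number.
The recorded bits $D_t$ are independent, with $\E[D_t]=\Pb[U_t\le V_t]=\E[V_t]=c_t^\top\phi$.
Lemma~\ref{l:ridge}(a) therefore gives $\E[(P_t-m_t)^2]\le\delta$ in each exploitation round, and \eqref{e:regret} yields
\[
    R_T\le N+LT\delta .
\]
By Lemma~\ref{l:ridge}(b), each exploration after the first multiplies $\det(dA_t)$ by more than $1+\delta$, and
\begin{equation}
\label{e:count}
    (1+\delta)^{N-1}\le\det(dA_T)\le(1+dT)^d\le e^{d\ell}.
\end{equation}
Since $\ln(1+\delta)\ge\delta/(1+\delta)\ge2\delta/3$ and $d\ell=2LT\delta^2$, taking logarithms gives $N\le1+3LT\delta$.
Hence
\[
    R_T\le1+4LT\delta=1+4\sqrt{LdT\ell/2}\le1+4\sqrt{LdT\ln T}.\qedhere
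\]
\end{proof}

This completes the proof of the main theorem.
One might suspect that the logarithm is an artifact of the determinant in \eqref{e:count}.
The next result, proved in Appendix~\ref{s:lower}, shows that no algorithm avoids it when $d\ge2$.
The idea is to make the broker learn $K$ binary digits of each unknown coordinate, one after the other, by repeatedly doubling the corresponding entry of the context.

\begin{theorem}
\label{t:lower}
Let $L\ge2$ and $d,K\in\N$, with $K=1$ if $d=1$, and let $T\ge2^{32+5K}dL^3$.
There are contexts $c_1,\dots,c_T\in[0,1]^d$ such that every algorithm, even one that knows them in advance, has
\[
    R_T\ge2^{-21}\sqrt{LdKT}
\]
for some $\phi$ and some valuations satisfying the assumptions of Section~\ref{s:setting}.
\end{theorem}

The case $K=1$ gives \cite[Theorem~3.2]{bcc}.
If $d\ge2$ and $T\ge(2^{37}dL^3)^2$, the largest admissible $K$ is at least $\frac1{10}\log_2T$.
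In this range, Theorem~\ref{t:main} is thus optimal up to a universal constant.

\section{Full Feedback}
\label{s:full}

The same two lemmas cover the variant in which $V_t$ and $W_t$ are disclosed after round $t$.
In this section, let $A_t\ceq I/d+2\sum_{s\le t}c_sc_s^\top$.
Algorithm~2 of \cite{bcc} posts $P_1\ceq1/2$ and, for $t\ge2$,
\[
    P_t\ceq c_t^\top A_{t-1}^{-1}\sum_{s<t}(V_s+W_s)c_s .
\]
The following is \cite[Theorem~4.1]{bcc} with the constant $4$ replaced by $2$.

\begin{theorem}
\label{t:full}
For every $T\in\N$, these prices satisfy $R_T\le1+2Ld\ln T$.
\end{theorem}

\begin{proof}
If $T\le2d$, then $R_T\le T\le1+T\ln T\le1+2Ld\ln T$.
Otherwise $1+2dT\le T^2$.
Put $q_t\ceq c_t^\top A_{t-1}^{-1}c_t$, and note that $1\wedge q\le\ln(1+2q)$ for $q\ge0$, by concavity and $\ln3>1$.
Apply \eqref{e:regret} and Lemma~\ref{l:ridge} with two observations per round, taking $c=c_t$ in (a) and $c=\sqrt2c_t$ in (b):
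\[
    R_T\le1+L\sum_{t=2}^T(1\wedge q_t)\le1+L\sum_{t=2}^T\ln\frac{\det A_t}{\det A_{t-1}}\le1+Ld\ln(1+2dT)\le1+2Ld\ln T.\qedhere
\]
\end{proof}

\section{Conclusions}

Once the gain from trade is written as the product \eqref{e:product}, traders with different distributions are no harder to handle than identically distributed ones, and both upper bounds of \cite{bcc} follow from two short lemmas.
We have not revisited the other two results of that paper: the full-feedback lower bound and the impossibility of learning without bounded densities.

\appendix

\section{Missing Lower Bound Proof (Theorem~\ref{t:lower})}
\label{s:lower}

We use four textbook properties of the Kullback--Leibler divergence; see \cite[Chapter~14]{ls} and \cite[Chapter~2]{tsybakov}.
\begin{itemize}
    \item Data processing: applying the same measurable map to two laws cannot increase their divergence.
    \item Chain rule: the divergence between two laws of a finite sequence is the sum of the divergences between the successive conditional laws, averaged under the first law.
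    \item For densities $f,f'$ with the same support, $\KL(f,f')\le\int(f-f')^2/f'$.
    \item Pinsker's inequality: $\Pb[E]+\Pb'[E^c]\ge1-\sqrt{\KL(\Pb,\Pb')/2}$ for every event $E$.
\end{itemize}

\paragraph{Parameters.}
Let $d'\ceq d$ if $K=1$ and $d'\ceq d-1$ otherwise. Set
\[
    M\ceq d'K,\qquad n\ceq\lfloor T/M\rfloor,\qquad\theta\ceq(nL)^{-1/4},\qquad C\ceq10^6 .
\]
Since $2K\le2^K$, we have $n\ge T/(2M)\ge2^{32+4K}L^3$, and so $2^K\theta\le1/(256L)$.

\paragraph{One round.}
Let $J\ceq[\frac12-\frac1{14L},\frac12+\frac1{14L}]$.
For $0\le u\le1/(256L)$, consider the density from \cite{bolic}
\[
    f_u\ceq\I_{[0,\frac37]}+L\,\I_J+\I_{[\frac47,1]}+196u\bigl(\I_{(\frac3{14},\frac27]}-\I_{[\frac17,\frac3{14}]}\bigr).
\]
It has mean $\frac12+u$, is bounded by $L$, and is at least $\frac12$ on $[\frac17,\frac27]$.
When both traders have density $f_u$, write $r^u$ for the function $r$ of Lemma~\ref{l:structural}, and $Q^u_p$ for the law of the two bits at price $p$.
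We claim that
\begin{align}
    r^u(p)&\ge L\theta^2/4\qquad\text{whenever }|p-\tfrac12-u|\ge\theta/2,\label{e:cost}\\
    \KL(Q^u_p,Q^{u'}_p)&\le C(u-u')^2\,r^u(p)\qquad\text{for all $p$ and all }u,u'\in[0,\tfrac1{256L}].\label{e:info}
\end{align}
By Lemma~\ref{l:structural}, $r^u(p)$ equals $L(p-\frac12-u)^2$ on $J$ and does not decrease as $p$ moves away from $\frac12+u$.
Since $\frac12+u\pm\frac\theta2\in J$, this proves \eqref{e:cost}.
In \eqref{e:info}, the two laws coincide unless $p\in[\frac17,\frac27]$.
For such $p$, data processing gives
\[
    \KL(Q^u_p,Q^{u'}_p)\le2\,\KL(f_u,f_{u'})\le\tfrac47\cdot196^2(u-u')^2,
    \qquad\text{while}\qquad
    r^u(p)\ge2\int_{2/7}^{3/7}\bigl(\tfrac12-x\bigr)\dif x=\tfrac2{49}.
\]
As $\frac47\cdot196^2\cdot\frac{49}2=537824\le C$, the claim follows.

\paragraph{The instances.}
Divide the first $nM$ rounds into blocks of length $n$, indexed by $(i,k)\in[d']\times[K]$ in lexicographic order.
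In block $(i,k)$, the context is $2^{k-K}e_i+(1-2^{k-K})e_d$, where $e_1,\dots,e_d$ is the standard basis.
For $\sigma\in\{0,1\}^{[d']\times[K]}$, define $\phi\in[0,1]^d$ by
\[
    \phi_i\ceq\frac12+\theta\sum_{j=1}^K2^{K-j}\sigma_{ij}\quad\text{for }i\in[d'],
    \qquad\text{and}\qquad\phi_d\ceq\frac12\quad\text{if }d'<d .
\]
The market value in block $(i,k)$ is then $\frac12+u_{ik}$, where $u_{ik}\ceq\theta\sum_{j=1}^K2^{k-j}\sigma_{ij}\in[0,2^K\theta]$.
All valuations in this block are drawn independently from $f_{u_{ik}}$.
Any leftover rounds repeat the context and distribution of the last block.

Fix an algorithm.
Let $\rho_{ik}(\sigma)$ be the sum of $\E[r_t(P_t)]$ over block $(i,k)$ under instance $\sigma$, and let $\rho(\sigma)\ceq\sum_{i,k}\rho_{ik}(\sigma)$.
By \eqref{e:regret} and $r_t\ge0$, the regret under $\sigma$ is at least $\rho(\sigma)$.

\paragraph{The cost of learning a digit.}
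Let $\sigma^{ik}$ be $\sigma$ with entry $(i,k)$ flipped.
Let $\Delta_{ik}(\sigma)$ be the divergence between the laws, under $\sigma$ and $\sigma^{ik}$ in this order, of all prices and feedback up to the end of block $(i,k)$.
Until that time, the two instances differ only in the blocks $(i,j)$ with $j\le k$, where the parameter $u_{ij}$ changes by $\pm2^{j-k}\theta$.
The conditional law of each price given the past is the same in both instances.
The chain rule and \eqref{e:info} thus give
\begin{equation}
\label{e:chain}
    \Delta_{ik}(\sigma)\le C\theta^2\sum_{j\le k}4^{j-k}\rho_{ij}(\sigma),
    \qquad\text{and hence}\qquad
    \sum_{i,k}\Delta_{ik}(\sigma)\le2C\theta^2\rho(\sigma).
\end{equation}

\paragraph{The cost of not learning it.}
In a round $t$ of block $(i,k)$, the market values under $\sigma$ and $\sigma^{ik}$ are exactly $\theta$ apart.
Let $E$ be the event that $P_t$ is at distance at least $\theta/2$ from the first one.
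On $E^c$, it is at distance at least $\theta/2$ from the second.
By \eqref{e:cost}, Pinsker's inequality, and $\sqrt x\le(1+x)/2$,
\[
    \rho_{ik}(\sigma)+\rho_{ik}(\sigma^{ik})
    \ge\frac{nL\theta^2}4\Bigl(1-\sqrt{\Delta_{ik}(\sigma)/2}\Bigr)
    \ge\frac{nL\theta^2}8\Bigl(1-\frac{\Delta_{ik}(\sigma)}2\Bigr).
\]
Sum over $(i,k)$ and average uniformly over $\sigma$.
Writing $\bar\rho$ for the average of $\rho(\sigma)$, and using \eqref{e:chain} and $nL\theta^4=1$, we obtain
\[
    16\bar\rho\ge nL\theta^2\bigl(M-C\theta^2\bar\rho\bigr)=M\sqrt{nL}-C\bar\rho .
\]
Finally, $16+C\le2^{20}$, $n\ge T/(2M)$, and $M\ge dK/2$.
Some $\sigma$ therefore satisfies
\[
    \rho(\sigma)\ge\bar\rho\ge2^{-20}\sqrt{LMT/2}\ge2^{-21}\sqrt{LdKT},
\]
which proves Theorem~\ref{t:lower}.\qed

\end{document}
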